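# What an Option Costs: Nearly Tight PAC-SMDP Bounds at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Options shorten the effective horizon of a reinforcement learning problem, but they make each poor decision last longer. Brunskill & Li (2014) measured the net effect by the total duration of the decisions at which a learner is not ε-optimal. We determine the minimax value of this quantity, up to logarithmic factors, for every assignment of finite-variance duration laws to the $K$ state–option pairs. It is

$$\frac{1}{\epsilon^2(1-\gamma)^2}\left(\sum_i \mathbf E\tau_i+K\max_i\frac{\mathbf E\tau_i\;\mathbf E\gamma^{2\tau_i}}{1-\mathbf E\gamma^{2\tau_i}}\right).$$

The result assumes at least four states, a common number $A\ge2$ of options per state, and a fixed failure probability of at most $1/10$. It also requires $\epsilon(1-\gamma)$ to be polynomially small in $K$ and in the relative variance of the durations. One algorithm attains the rate without knowing the laws.

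For fixed $K$, the expression is smallest when every duration is one. It is also not additive: one option with an unpredictable duration can multiply the cost of learning about all the others.

## 1. Introduction

An agent that chooses options for future tasks needs to know what they will cost to learn with. Experiments show that options can either speed up or slow down learning (Sutton et al., 1999; Jong et al., 2008).

Brunskill & Li (2014) gave this question a formal basis. They defined a time-weighted sample complexity for semi-Markov decision processes (SMDPs), bounded it for a version of RMAX, and used the bound to score candidate options. Their score has two notable features. A multi-step option can be cheaper than a primitive action, because its effective discount is smaller. And the cost of a set of options is the sum of the costs of its members. They gave no lower bound, and they left a variance-sensitive analysis of SMDPs as an open problem.

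We provide that analysis, together with lower bounds that match it at high accuracy. The match holds for each list of duration laws separately, so it shows how every option contributes. Neither feature of the score carries over to the minimax rate.

First, longer durations do not lower the cost per state–option pair. They can reduce the number of poor decisions, but the length of those decisions cancels the gain.

Second, the cost has two parts. Each pair must be tried often enough to evaluate it, which gives a sum. A pair may also serve as a *gateway* that the agent must cross to evaluate everything else. A gateway that is always slow is harmless, because discounting makes whatever lies beyond it irrelevant. A gateway that is sometimes fast and sometimes slow keeps the future relevant and is expensive to cross.

For example, fix $S=4$, a discount $\gamma\ge1/2$ and a small accuracy, and let all pairs but one be primitive. If the remaining option always lasts 1 step, or always lasts $K$ steps, the sample complexity is $\tilde O(K)$. If it lasts 1 or $K$ steps with equal probability, every learner needs $\Omega(K^2)$ on some instance.

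## 2. Background and Setting

An SMDP has $S$ states, $A$ actions per state, and a discount $\gamma\in(0,1)$. An MDP with options is an SMDP whose actions are the options. Write

$$K=SA,\qquad H=\frac1{1-\gamma},\qquad \alpha=\frac{\epsilon}{H}\in(0,1].$$

Using pair $i=(s,a)$ produces a fresh sample $(R,\tau,s')$, whose components may be dependent. The duration $\tau$ is a positive integer. Per-step rewards lie in $[0,1]$, so the discounted reward satisfies $0\le R\le H(1-\gamma^\tau)$. Each pair has at most $N$ possible next states.

The *profile* of an SMDP lists the marginal law of the duration $\tau_i$ of each pair. Set

$$L_i=\mathbf E\tau_i,\qquad \beta_i=\mathbf E\gamma^{\tau_i},\qquad q_i=\mathbf E\gamma^{2\tau_i}.$$

Note that $1/H\le1-\beta_i\le1-q_i\le2(1-\beta_i)$.

A learner maps histories to distributions over actions. At decision epoch $t$ it is in state $s_t$, uses pair $i_t$, and waits $\tau_t$ steps. Let $V_t$ be its expected discounted return from that epoch, given the history. The epoch is a *mistake* if $V_t\le V^*(s_t)-\epsilon$.

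**Definition 1** (Brunskill & Li, 2014). *The sample complexity is $Z=\sum_t\tau_t\,\mathbb I(t\text{ is a mistake})$.*

It is convenient to study fixed charges first.

**Definition 2.** *For weights $w_i>0$, let*

$$W_w=\sum_t w_{i_t}\mathbb I(t\text{ is a mistake}),\qquad \Psi_w=\sum_iw_i+K\max_i\frac{w_iq_i}{1-q_i}.$$

*We write $W_L$ and $\Psi_L$ when $w_i=L_i$.*

The *minimax value* of $Z$ or $W_w$ for a profile is the infimum of the bounds that a learner can guarantee, with probability $1-\delta$, in every SMDP with that profile and from every start state. The learner may know the profile.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Proofs are in Sections 8–10.

## 3. Learning with Unknown Durations

### 3.1. The Algorithm

Let $m$ be the least power of two such that

$$\sqrt m\ge C\iota\,(H+S/\alpha^2),\qquad\text{where }\iota=\ln\frac{40K(m+1)^2}{\delta}$$

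and $C$ is sufficiently large. Then $\iota=O(\ln(2KH/(\alpha\delta)))$.

For each pair, the algorithm uses the first $n_i$ samples. Here $n_i$ is the largest power of two that exceeds neither $m$ nor the number of samples collected, and $n_i=0$ for an untried pair. An *update* is a change in some $n_i$. There are at most $U=K(1+\log_2m)$ updates.

For $V\in[0,H]^S$, let $Y(V)=R+\gamma^\tau V(s')$, which lies in $[0,H]$. Hats denote the empirical mean and standard deviation, both normalized by $n_i$. With $\eta_i=4\sqrt{\iota/n_i}$, define

$$Q_i(V)=\min\left\{H,\ \widehat{\mathbf E}_iY(V)+\eta_i\max\{\widehat{\mathrm{sd}}_iY(V),\ \eta_iH\}\right\}.$$

Set $Q_i(V)=H$ when $n_i=0$. This is the monotone bonus of Zhang, Ji & Du (2021), applied to the joint outcome of an option.

The algorithm computes the fixed point $\bar V(s)=\max_aQ_{(s,a)}(\bar V)$ and acts greedily with respect to $\bar Q_i=Q_i(\bar V)$, breaking ties by a fixed rule. It does not use the profile, the weights or $N$.

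### 3.2. Analysis

**Lemma 1.** *The fixed point exists and is unique. There is a property of the current samples, called validity, that holds at all epochs with probability at least $1-\delta/4$. At a valid epoch, $\bar V\ge V^*$, and every pair satisfies*

$$\bar Q_i-\mathbf E_iY(\bar V)\le b_i:=C\left(\mathrm{sd}_i(Y^*)\sqrt{\frac\iota n}+\mathrm{sd}_i(G)\sqrt{\frac{N\iota}n}+\frac{HN\iota}n\right),$$

*where $n=\max\{n_i,1\}$, $Y^*=Y(V^*)$ and $G=\gamma^\tau(\bar V-V^*)(s')$.*

PAC analyses usually look ahead a fixed number of steps. We instead use a clock that advances by $1-\beta_i$ whenever pair $i$ is used.

Put $\lambda=\frac12\ln m$. The *window* of epoch $t$ consists of epochs $t,\dots,T-1$, where $T>t$ is the first epoch by which either an update has occurred or $\sum_{k=t}^{T-1}(1-\beta_{i_k})\ge\lambda$. We measure the information gained in a window by

$$y_k=\frac{\mathbb I(n_{i_k}<m)}{\max\{n_{i_k},1\}}+\mathbb I(\text{epoch }k\text{ causes an update}),\qquad z_t=\mathbf E_t\sum_{k=t}^{T-1}y_k .$$

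Counts are taken at the start of epoch $k$, and $\mathbf E_t$ conditions on the history at $t$. On every trajectory, $\sum_ky_k\le2U$.

**Lemma 2.** *At a valid epoch,*

$$\bar V(s_t)-V_t\le CH\left(\sqrt{\iota z_t}+N\iota z_t\right)+\epsilon/8.$$

We apply Lemma 2 one epoch *after* a mistake. The error there is discounted by $\gamma^\tau$, and the Cauchy–Schwarz inequality brings in $q_i$.

**Theorem 1.** *For every SMDP and choice of weights, with probability at least $1-\delta/2$ the algorithm satisfies*

$$W_w\le B_w:=C\iota^4\left[\frac{\Psi_w}{\alpha^2}+\frac N\alpha\left(\sum_iw_i+K\max_i\frac{w_i}{1-q_i}\right)\right].$$

*Both this maximum and the one in $\Psi_w$ may be restricted to pairs with $\beta_i>\alpha/4$.*

**Corollary 1.** *If all durations have finite means, then $Z\le2B_L/\delta$ with probability at least $1-\delta$. If also $\Pr(\tau_i>u)\le\delta/(4B_L)$ for every $i$, then $Z\le2B_L+u\ln(4/\delta)$ with probability at least $1-\delta$.*

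## 4. Lower Bounds for Every Profile

In this section $S\ge4$ and $A\ge2$. The profile, the weights and the learner are arbitrary.

### 4.1. The Two Costs

The first bound charges each pair for its own evaluation. A randomized learner can try a slightly worse action without making a mistake, so the proof must do more than count the uses of worse actions.

**Theorem 2.** *If $\alpha\le c$, there is an SMDP with the given profile in which, with probability at least $1/7$,*

$$W_w\ge\frac c{\alpha^2}\sum_iw_i .$$

The second bound makes any chosen pair a gateway to a constant fraction of the others.

**Theorem 3.** *Fix a pair $i$ and let $\omega_i=q_i/\ln(2/q_i)$. If $\alpha\le c\,\omega_i$, there is an SMDP with the given profile in which, with probability at least $1/7$,*

$$W_w\ge\frac c{\alpha^2}\cdot\frac{Kw_i\omega_i}{1-q_i}.$$

Some restriction on $\alpha$ is needed here. By Theorem 1, a pair with $\beta_i\le\alpha/4$ incurs no gateway cost.

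The next lemma converts mean durations into realized ones.

**Lemma 3.** *Let $L^\sharp=\max_i\mathbf E\tau_i^2/L_i$. For every $x>0$,*

$$\Pr(W_L\ge x,\ Z<x/2)\le e^{-x/(8L^\sharp)}.$$

### 4.2. The Minimax Rate

**Theorem 4.** *Let $S\ge4$ and $A\ge2$, and fix $\delta\in(0,1/10]$.*

1. *If $\alpha\le c/K^2$, the minimax value of $W_w$ lies between $c\Psi_w/(\alpha^2\ln K)$ and $C\iota^4\Psi_w/\alpha^2$.*
2. *If $v=\max_i\mathbf E\tau_i^2/L_i^2$ is finite and $\alpha\le c/(K^2\sqrt v)$, the minimax value of $Z$ lies between $c\Psi_L/(\alpha^2\ln K)$ and $C\iota^4\Psi_L/(\delta\alpha^2)$.*

## 5. Applications to Option Discovery

When durations are bounded, our hard instances can be realized as finite MDPs with Markov options. The lower bounds then hold even if the learner observes every intermediate state.

### 5.1. What Temporal Extension Saves

**Proposition 1.**

1. *Every profile has $\Psi_L\ge K/(1-\gamma^2)$, with equality when all durations are one.*
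2. *If each duration is deterministic, geometric, or at most $H$, then $\Psi_L=\Theta(\sum_i(H+L_i))$.*
3. *If $w_i=1$, then $\Psi_w=K/(1-\max_iq_i)$.*
4. *If $w_i=\mathbf E\min\{\tau_i,H\}$, then $\Psi_w=\Theta(KH)$ for every profile.*

In the range of Theorem 4, and up to logarithmic factors, these statements describe the minimax rate. Part 3 confirms that uniformly long options reduce the number of mistaken decisions. Part 1 shows that they do not reduce the time spent on those decisions. By part 2, when options last at most $H$ steps, the quantity for option discovery to minimize is simply the number of state–option pairs.

### 5.2. Costs Do Not Add

**Proposition 2.** *Fix $S=4$, $\gamma\in[1/2,1)$, $\delta=1/10$ and a sufficiently small $\alpha$, and let $A\to\infty$. Give all pairs but one duration 1. The minimax value of $Z$ is $\tilde O(K)$ if the remaining duration is always 1 or always $K$. It is $\Omega(K^2)$ if that duration is uniform on $\{1,K\}$.*

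The discovery method of Brunskill & Li (2014, Sections 5 and 11) adds one term per pair, each computed from that pair's own duration. In the last case above, this score is $\tilde O(K)$. It is therefore not a valid worst-case bound for any learner. Their Theorem 2 uses duration parameters common to all pairs and is not contradicted.

### 5.3. Comparison with SMDP-RMAX

Suppose, as in that paper, that all means are at most $L$ and $\Pr(|\tau_i-L_i|\ge x)\le2e^{-x^2/\sigma^2}$. Corollary 1 then gives, for every $\alpha\le1$,

$$Z=\tilde O\left(K(H+L+\sigma)\left(\frac{H^2}{\epsilon^2}+\frac{NH}\epsilon\right)\right).\tag{1}$$

With $V_{\max}=H$, $N$ successors per pair and effective discount $\bar\gamma$, the earlier bound is

$$\tilde O\left(K(H+L+\sigma)\frac{NH^3}{\epsilon^3(1-\bar\gamma)^2}\right).$$

The factor $(1-\bar\gamma)^{-2}$ is what made long options appear cheaper. Equation (1) removes it for all durations.

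## 6. Related Work

The closest work is Brunskill & Li (2014), which extends the sample complexity of exploration (Kakade, 2003) to SMDPs. We know of no earlier matching bounds for its criterion.

For MDPs, Lattimore & Hutter (2012) proved a lower bound of order $KH^3/\epsilon^2$ and matched it for two successors per pair. Zhang, Zhou & Ji (2021) matched it for general transitions and small $\epsilon$. Theorem 4 recovers this rate when all durations are one.

Fruit & Lazaric (2017) proved upper and lower regret bounds for average-reward SMDPs and MDPs with options. They also observed that a Markov option in a finite MDP has a sub-Gaussian duration only if that duration is bounded. This is one reason to prefer the weaker assumptions of Corollary 1. Drappo et al. (2023) study finite-horizon regret with options, Khetarpal et al. (2021) bound the samples needed to plan with learned option models, and Jonsson et al. (2026) study hierarchical best-policy identification. These works use criteria other than the time-weighted mistake count.

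Several of our tools are borrowed. Besides the monotone bonus, we use total-variance arguments in the style of Lattimore & Hutter (2012), Azar et al. (2017) and Zhang, Ji & Du (2021). The bandit families follow Auer et al. (2002) and Mannor & Tsitsiklis (2004). Their embedding follows Strehl et al. (2009) and Dann & Brunskill (2015), and the gateway extends the delay state of Lattimore & Hutter (2012). The new ingredients are the clock behind Lemma 2, the separate treatment of the first transition, and a gateway whose exit is correlated with its duration.

## 7. Future Work and Conclusions

At high accuracy, the cost of a set of options is determined, up to logarithms, by two numbers per pair: $\mathbf E\tau_i$ and $\mathbf E\gamma^{2\tau_i}$. They combine into a sum of individual costs plus $K$ times the worst gateway cost.

We have not determined the logarithmic factors, or the rate for every profile at coarse accuracy. Our hard instances also give each option its own intermediate states. When options share such states, intra-option learning may do better. A profile-dependent theory for that case would be a natural next step.

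## 8. Further Details for Section 3

### 8.1. Proof of Lemma 1

*Fixed point.* Consider the map $x\mapsto\bar x+\eta\max\{\widehat{\mathrm{sd}}(x),\eta H\}$ on $[0,H]^n$. Where $\widehat{\mathrm{sd}}>\eta H$, its partial derivatives are $(1+\eta(x_k-\bar x)/\widehat{\mathrm{sd}})/n$. On the other branch they are $1/n$. In both cases they are nonnegative and sum to one. The map is therefore monotone and 1-Lipschitz in the maximum norm. Since $\tau\ge1$, the operator defining $\bar V$ is a monotone $\gamma$-contraction of $[0,H]^S$.

*Concentration.* For $n$ independent copies of a variable $X\in[0,H]$, with probability at least $1-4e^{-x}$,

$$|\widehat{\mathbf E}X-\mathbf EX|\le\widehat{\mathrm{sd}}(X)\sqrt{\frac{2x}n}+\frac{3Hx}n,\qquad \widehat{\mathrm{sd}}(X)^2\le2\,\mathrm{Var}X+\frac{H^2x}n.\tag{2}$$

The first inequality is the empirical Bernstein bound, which fails with probability at most $3e^{-x}$ (Audibert et al., 2009, Theorem 1). For the second, put $X'=(X-\mathbf EX)^2/H^2\in[0,1]$. Then $\mathbf Ee^{X'}\le e^{2\mathbf EX'}$, and Markov's inequality gives failure probability at most $e^{-x}$.

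Call an epoch *valid* if the current samples of every tried pair satisfy (2) in the following cases:

- $X=Y^*$ and $x=\iota$;
- $X=\gamma^\tau D(s')$ and $x=N\iota$, for every function $D$ from the pair's successors to $\{0,H/m,\dots,H\}$.

There are $U$ combinations of a pair and a positive sample size. The probability that some epoch is invalid is thus at most

$$4U\left(e^{-\iota}+(m+1)^Ne^{-N\iota}\right)\le\delta/4.$$

*Optimism.* The bonus is at least $2\,\widehat{\mathrm{sd}}\sqrt{\iota/n}+8H\iota/n$. By (2), $Q_i(V^*)\ge Q^*_i$. Iterating the monotone operator from $V^*$ gives $\bar V\ge V^*$.

*Error.* Since $Y(\bar V)=Y^*+G$,

$$\bar Q_i-\mathbf EY(\bar V)\le(\widehat{\mathbf E}-\mathbf E)(Y^*+G)+\eta_i\left(\widehat{\mathrm{sd}}\,Y^*+\widehat{\mathrm{sd}}\,G\right)+\eta_i^2H.$$

Rounding $\bar V-V^*$ to the grid changes each mean and standard deviation by at most $H/m\le H/n$. Substituting (2) gives the bound $b_i$. If $n_i=0$, the bound holds because $b_i\ge H$. □

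### 8.2. Proof of Lemma 2

Expectations are conditional on the history at $t$, and sums run over its window. The estimates are constant in the window, and $\bar V$ denotes their value at $t$. Put

$$\Gamma_k=\gamma^{\tau_t+\dots+\tau_{k-1}},\qquad z=z_t+2/\sqrt m.$$

The window has at most $\lambda H+1\le\sqrt m$ epochs. Hence $\mathbf E\sum_k1/\max\{n_{i_k},1\}\le z$.

The process $\Gamma_k/\prod_{j=t}^{k-1}\beta_{i_j}$ is a martingale with mean one. If the window ends without an update, the denominator at $T$ is at most $e^{-\lambda}=1/\sqrt m$. An update has probability at most $z_t$. Therefore $\mathbf E\Gamma_T\le z$.

Let $F=\mathbf E\sum_k\Gamma_kb_{i_k}$. Telescoping Lemma 1 along the greedy actions gives

$$\bar V(s_t)-V_t\le F+H\,\mathbf E\Gamma_T\le F+Hz.\tag{3}$$

We need two variance bounds. First, the process

$$M_k=H-\sum_{j=t}^{k-1}\Gamma_jR_j-\Gamma_kV^*(s_k)$$

is a submartingale with values in $[0,H]$. Thus $\mathbf E_kM_{k+1}^2\ge M_k^2+\Gamma_k^2\mathrm{Var}_{i_k}(Y^*)$, and

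$$\mathbf E\sum_k\Gamma_k^2\,\mathrm{Var}_{i_k}(Y^*)\le H^2.$$

Second, let $X_k=\Gamma_k(\bar V-V^*)(s_k)\in[0,H]$. By Lemma 1,

$$(\bar V-V^*)(s_k)\le\bar Q_{i_k}-Q^*_{i_k}\le b_{i_k}+\mathbf E_{i_k}G.$$

So $X_k-\mathbf E_kX_{k+1}\le\Gamma_kb_{i_k}$, which implies $X_k^2-(\mathbf E_kX_{k+1})^2\le2H\Gamma_kb_{i_k}$. Summing the conditional variances of $X_{k+1}$ gives

$$\mathbf E\sum_k\Gamma_k^2\,\mathrm{Var}_{i_k}(G)\le\mathbf EX_T^2+2HF\le H^2z+2HF.$$

The Cauchy–Schwarz inequality now yields

$$F\le C\left(H\sqrt{\iota z}+\sqrt{N\iota z\,(H^2z+2HF)}+HN\iota z\right).$$

Solving for $F$ gives $F\le CH(\sqrt{\iota z}+N\iota z)$. Substitute this into (3). By the choice of $m$, replacing $z$ with $z_t$ costs at most $\epsilon/8$. □

### 8.3. Proof of Theorem 1

Let $n_*=C\iota(\alpha^{-2}+N/\alpha)$, with $C$ large. The choice of $m$ ensures $n_*\le m$. Call an epoch *early* if its pair has $n_i<n_*$ or if it causes an update. Both conditions are known at the start of the epoch. Each pair has $O(n_*)$ early epochs, so their total weight is at most $Cn_*\sum_iw_i$.

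Now consider a valid epoch $t$ that is not early, and let $i=i_t$. Write $\ell_t=\bar V(s_t)-V_t$. The estimates are unchanged at $t+1$, so

$$\ell_t\le b_i+\mathbf E_t[\gamma^{\tau_t}\ell_{t+1}].$$

Since $V_{t+1}\le V^*(s_{t+1})$, we have

$$\mathrm{Var}_i(G)\le H\,\mathbf E_iG\le H\,\mathbf E_t[\gamma^{\tau_t}\ell_{t+1}].$$

Apply the arithmetic–geometric mean inequality to the middle term of $b_i$, and use $n_i\ge n_*$. This gives

$$\ell_t\le\epsilon/4+2\,\mathbf E_t[\gamma^{\tau_t}\ell_{t+1}].\tag{4}$$

Suppose $t$ is a mistake. Optimism gives $\ell_t\ge\epsilon$. Since $\ell_{t+1}\le H$, inequality (4) forces $\beta_i>\alpha/4$.

Let $\bar z_t=\mathbf E_tz_{t+1}$. By Cauchy–Schwarz, $\mathbf E_t[\gamma^{\tau_t}\sqrt{z_{t+1}}]\le\sqrt{q_i\bar z_t}$. Lemma 2 and (4) then give

$$\alpha\le C\left(\sqrt{\iota q_i\bar z_t}+N\iota\bar z_t\right).$$

One of the two terms is at least $\alpha/2$, so $1\le C\iota(q_i/\alpha^2+N/\alpha)\bar z_t$. Therefore

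$$w_i\le C\iota\,\mu\,(1-\beta_i)\bar z_t,\qquad \mu=\max_{j:\,\beta_j>\alpha/4}\frac{w_j}{1-q_j}\left(\frac{q_j}{\alpha^2}+\frac N\alpha\right).\tag{5}$$

If epoch $k$ lies in the window of $t+1$, then $\sum_{j=t+1}^{k-1}(1-\beta_{i_j})<\lambda$. For fixed $k$, the numbers $1-\beta_{i_t}$ over all such $t$ therefore sum to at most $\lambda+1$. Exchanging sums shows that, from any stopping time $t_0$,

$$\mathbf E_{t_0}\sum_{t\ge t_0}(1-\beta_{i_t})\bar z_t\le(\lambda+1)\,\mathbf E_{t_0}\sum_ky_k\le2(\lambda+1)U.$$

By (5), the expected remaining weight of valid, non-early mistakes is always at most $B_0=C\iota^3K\mu$. Each such mistake also weighs at most $B_0$.

By Markov's inequality, the probability of accumulating a further $2B_0$ is always at most $1/2$. Restarting each time this happens shows that the total exceeds $3rB_0$ with probability at most $2^{-r}$. Take $r=\lceil\log_2(4/\delta)\rceil$, add the early epochs, and apply Lemma 1. □

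### 8.4. Proof of Corollary 1

Keep only the mistakes at which the running value of $W_L$, including the current epoch, is at most $B_L$. Whether an epoch is kept is known before its duration is drawn. Let $Z'$ be the total duration of the kept epochs. By Theorem 1, $Z=Z'$ with probability at least $1-\delta/2$.

We have $\mathbf EZ'\le B_L$, and Markov's inequality gives the first claim.

For the second, at most $B_L$ epochs are kept. With probability at least $1-\delta/4$, none lasts longer than $u$. Also $\mathbf Ee^{\min\{\tau_i,u\}/u}\le e^{2L_i/u}$. The resulting exponential supermartingale bounds the sum of the truncated durations by $2B_L+u\ln(4/\delta)$, with probability at least $1-\delta/4$. □

## 9. Further Details for Section 4

### 9.1. Common Construction

Every pair first draws its duration $\tau$ from the law prescribed by the profile. Two states are named $+$ and $-$. Define $\Phi(\pm)=H/2\pm H/4$, and let $\Phi=H/2$ at all other states.

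The *advantage* of a pair is $\mathbf E[R+\gamma^\tau\Phi(s')]-\Phi(s)$. By telescoping, the value of any policy equals $\Phi$ plus its expected discounted sum of advantages.

**The states $\pm$.** Every action pays

$$H(1-\gamma^\tau)\left(\frac12\pm\frac{1+\gamma^\tau/8}4\right).$$

With probability $(1-\gamma^\tau)/8$ it moves to a state other than $\pm$, specified later. Otherwise it stays.

Substitution shows that these actions have advantage zero. Under any policy, the expected discount accumulated before leaving is at most $1/8$. Indeed, for every $\tau$,

$$\gamma^\tau\left[\frac{1-\gamma^\tau}8+\frac18\right]\le\frac18.$$

**Arms.** An *arm with bias $x$* draws a sign independently of $\tau$, choosing $+$ with probability $1/2+x$. It pays $(1-\gamma^\tau)\Phi(\pm)$ and moves to the state $\pm$. Its advantage is $xH/2$, whatever its duration law.

All rewards above lie in $[0,H(1-\gamma^\tau)]$.

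We use the standard change of measure. If two instances differ only in one arm, the relative entropy between their stopped interactions is the expected number of uses of that arm, under the first instance, times the relative entropy between its two sign laws. Pinsker's inequality then bounds the total variation distance. Stopping times that may be infinite are covered by taking limits.

### 9.2. Proof of Theorem 2

*Instances.* Let $\pm$ be the two states of least total weight, and call the others *choice states*. Leaving $\pm$ leads to a uniformly random choice state, so each is visited infinitely often.

At a choice state $s$, let $d_s$ be an action of least weight, and put $w(s)=\sum_{a\ne d_s}w_{s,a}$. Since $S\ge4$ and $A\ge2$,

$$\sum_sw(s)\ge\tfrac14\sum_iw_i.$$

Independently for each $s$, draw a special action $J_s$. It equals $d_s$ with probability $1/2$, and equals $a\ne d_s$ with probability $w_{s,a}/(2w(s))$. Let $\theta=6\alpha\le1/4$. All actions at $s$ are arms:

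- $d_s$ has bias $0$;
- $J_s$ has bias $\theta$ if $J_s\ne d_s$;
- every other action has bias $-\theta$.

*Mistakes.* Put $\Delta=\theta H/2=3\epsilon$. Playing the actions $d_s$ shows that $V^*\ge\Phi$. The maximum $e$ of $V^*-\Phi$ over choice states satisfies $e\le\Delta+e/8$. Hence $0\le(V^*-\Phi)(\pm)\le\Delta/7$.

Every action other than $J_s$ is therefore worse than $J_s$ by at least $6\Delta/7>2\epsilon$. Call an action the *favorite* at an epoch if the learner gives it probability above $1/2$. The favorite depends only on the history. An epoch at $s$ is a mistake unless $J_s$ is the favorite.

*One state.* Fix $s$ and the special actions of all other states. Let $n=\lfloor1/(128\theta^2)\rfloor$ and $x_s=nw(s)/8$. For $a\ne d_s$, let $\zeta_a$ be the epoch of the $n$-th use of $(s,a)$, possibly infinite. Define two kinds of events:

- $E_0$: the epochs at $s$ where $d_s$ is not the favorite have total weight at least $x_s$.
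- $E_a$: the epochs at $s$, up to and including $\zeta_a$, where $d_s$ is the favorite have total weight at least $x_s$.

The mistakes at $s$ weigh at least $x_s$ if $J_s=d_s$ and $E_0$ occurs, or if $J_s=a$ and $E_a$ occurs.

Suppose $E_0$ fails. Order the actions $a\ne d_s$ by $\zeta_a$, and discard the longest initial segment of total weight below $w(s)/4$. For each remaining $a$, the epochs at $s$ through $\zeta_a$ weigh at least $nw(s)/4=2x_s$. This also holds if $\zeta_a=\infty$, because $s$ is visited infinitely often. Less than $x_s$ of that weight comes from epochs where $d_s$ is not the favorite, so $E_a$ occurs. Thus, almost surely,

$$\mathbb I(E_0)+\sum_{a\ne d_s}\frac{w_{s,a}}{w(s)}\,\mathbb I(E_a)\ge\frac34.\tag{6}$$

Through $\zeta_a$, the instances $J_s=d_s$ and $J_s=a$ have relative entropy at most

$$n\,\mathrm{kl}(\tfrac12-\theta,\tfrac12+\theta)\le16n\theta^2\le\tfrac18.$$

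Their probabilities of $E_a$ therefore differ by at most $1/4$. Take the expectation of (6) under $J_s=d_s$ and change measure term by term. Under the prior, the mistakes at $s$ weigh at least $x_s$ with probability at least $\frac12(\frac34-\frac14)=\frac14$.

*All states.* Add $x_s$ over the states where this happens. The sum is at most $\sum_sx_s$ and has mean at least $\frac14\sum_sx_s$. It is therefore at least $\frac18\sum_sx_s$ with probability at least $1/7$. Some fixed instance attains this probability, and

$$\frac18\sum_sx_s\ge\frac n{256}\sum_iw_i\ge\frac c{\alpha^2}\sum_iw_i.\qquad\square$$

### 9.3. Proof of Theorem 3

Drop the index $i$ from $\tau_i,\beta_i,q_i,\omega_i$.

*A duration threshold.* Let the integer $u$ maximize $\gamma^{2u}\Pr(\tau\le u)$, and call the maximum $\chi$. Then $\Pr(\gamma^{2\tau}\ge x)\le\chi/x$ for all $x>0$. Integrating gives $q\le q/2+\chi\ln(2/q)$, so $\chi\ge\omega/2$.

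Put $p=\Pr(\tau\le u)$ and $\rho=\mathbf E[\gamma^\tau\mathbb I(\tau\le u)]$. Since $\rho\ge\gamma^up$,

$$\rho\ge\omega/2,\qquad\rho^2/p\ge\omega/2.\tag{7}$$

Set $r=\rho/(1+\rho)$, $\theta=16\alpha/r$ and $\Delta=\theta H/2=8\epsilon/r$. By (7) and the hypothesis, we may assume $\theta\le1/8$.

*Instances.* Let $g$ be the state of pair $i$. The agent starts at $g$ and returns there on leaving $\pm$. Choose $\pm$ different from $g$. The remaining $S'=S-3$ states are choice states, and $S'A\ge K/4$.

- Pair $i$, the *gateway*, pays $H(1-\gamma^\tau)/2$. With probability $(1-\beta)\mathbb I(\tau\le u)$ it exits to a uniformly random choice state. Otherwise it stays at $g$.
- The other actions at $g$ pay zero and stay at $g$.
- At each choice state $s$, an independent uniform action $J_s$ is an arm with bias $0$. The other actions are arms with bias $-\theta$.

All advantages are nonpositive, and each state has an action with advantage zero. Hence $V^*=\Phi$.

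*Mistakes at $g$.* If the agent always uses the gateway, its expected discount at exit solves

$$x=(1-\beta)\rho+\bigl(\beta-(1-\beta)\rho\bigr)x,$$

and so equals $r$. Using other actions can only lower it.

For a history $h$ ending at $g$, let $\Gamma$ be the discount from now until the next exit, with $\Gamma=0$ if there is none. Define

$$f_h(a\mid s)=\frac{S'}r\,\mathbf E\bigl[\Gamma\,\mathbb I(\text{the exit is to }s\text{ and the next action is }a)\mid h\bigr].$$

Then $\sum_af_h(a\mid s)\le1$. As a function of $h$, the quantity $f_h$ does not depend on $J$, because no arm is used between $h$ and that next action.

Suppose the exit paid a terminal reward $H/2-\Delta$. The optimal value at $g$ would then be $H/2-\Delta r$. This number solves the gateway's Bellman equation and is nonnegative, so the other actions cannot improve on it. In the actual instance, the continuation after choosing $a$ at $s$ is worth at most $H/2-\Delta+\Delta\,\mathbb I(a=J_s)$. Therefore

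$$V^*(g)-V_t\ge\Delta r\,(1-\phi_h)=8\epsilon(1-\phi_h),\qquad\phi_h=\frac1{S'}\sum_sf_h(J_s\mid s).$$

So the epoch is a mistake unless $\phi_h>7/8$.

*Information.* Let

$$n=\left\lfloor\frac{S'A}{128\,\theta^2p(1-\beta)}\right\rfloor\ge1.$$

Fix $k\le n$, and let $h$ be the history at the start of the $k$-th gateway use. Set $f_h=0$ if that use never occurs.

Fix $s$ and the special actions of all other states. Let $\mathbf E^0$ refer to the instance in which all arms at $s$ have bias $-\theta$. Let $N_a$ count the uses of $(s,a)$ before the $k$-th gateway use. Each gateway use exits to $s$ with probability $p(1-\beta)/S'$, so

$$\sum_a\mathbf E^0N_a\le np(1-\beta)/S'.$$

Since $\mathrm{kl}(\frac12-\theta,\frac12)\le4\theta^2$, the inequalities of Pinsker and Jensen give

$$\frac1A\sum_a\mathbf E^{J_s=a}f_h(a\mid s)\le\frac1A+\sqrt{\frac{2\theta^2}A\sum_a\mathbf E^0N_a}\le\frac12+\frac18.$$

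Thus $\mathbf E\phi_h\le5/8$ under the prior. The probability that the $k$-th use occurs and is not a mistake is at most $5/7$. By Markov's inequality, with probability at least $1/6$, fewer than $6n/7$ of the first $n$ uses occur without a mistake.

*Conclusion.* On this event, if all $n$ uses occur, then $W_w\ge w_in/7$.

If they do not all occur, the agent almost surely ends up staying at $g$ with zero reward. Its realized discounted returns then tend to zero. These returns are bounded, so martingale convergence implies $V_t\to0$ almost surely on that event. Since $V^*(g)=H/2>\epsilon$, we get $W_w=\infty$.

Finally, (7) and $1-\beta\le1-q$ give $n\ge cK\omega/(\alpha^2(1-q))$. Fixing a suitable $J$ completes the proof. □

### 9.4. Proof of Lemma 3

Let $\nu=1/(2L^\sharp)$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain $\mathbf Ee^{-\nu\tau_i}\le e^{-3\nu L_i/4}$.

Whether an epoch is a mistake is determined before its duration is drawn. Hence $\exp(\frac34\nu W_L-\nu Z)$, evaluated on partial sums, is a nonnegative supermartingale starting at one. On the stated event its supremum is at least $e^{\nu x/4}$. Ville's maximal inequality gives the claim. □

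### 9.5. Proof of Theorem 4

*Upper bounds.* We have $w_i/(1-q_i)\le\Psi_w$ for every $i$, and $N\le K/2$. When $\alpha\le1/K^2$, the second term in Theorem 1 is therefore at most $\Psi_w/\alpha^2$. Theorem 1 and Corollary 1 give both upper bounds.

*Lower bound for $W_w$.* Let $i$ attain the maximum in $\Psi_w$. If $q_i<1/(2K)$, then $\Psi_w\le2\sum_jw_j$, and Theorem 2 suffices. Otherwise, since $K\ge8$,

$$\omega_i\ge q_i/\ln(4K)\ge1/K^2.$$

Both Theorems 2 and 3 then apply. The larger of their bounds is at least $c\Psi_w/(\alpha^2\ln K)$.

*Lower bound for $Z$.* Take $w_i=L_i$. The bound $x$ just obtained is at least the bound of Theorem 2. For a small enough constant in the hypothesis, this gives

$$x\ge32v\sum_iL_i\ge32L^\sharp.$$

By Lemma 3, $Z\ge x/2$ with probability at least $1/7-e^{-4}>1/10$. □

## 10. Further Details for Section 5

### 10.1. Realization by Options

With bounded durations, each pair in our constructions has finitely many outcomes $(R,\tau,s')$. Give each outcome a private path of $\tau$ transitions from $s$ to $s'$, paying $R/(H(1-\gamma^\tau))\in[0,1]$ per transition. The first action selects a path according to its outcome probabilities. All actions behave identically inside a path.

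The option for $(s,a)$ takes $a$ and terminates at the next original state. These options induce the given SMDP and lose no value. Their intermediate states reveal only the outcome.

### 10.2. Proof of Proposition 1

Replacing the maximum by an average gives $\Psi_L\ge\sum_iL_i/(1-q_i)$. Bernoulli's inequality gives $1-q_i\le L_i(1-\gamma^2)$. Both are equalities for unit durations, which proves part 1.

For parts 2 and 4 we use

$$\tfrac12\min\{\tau/H,1\}\le1-\gamma^{2\tau}\le2\min\{\tau/H,1\}.\tag{8}$$

For part 2, we bound $L_iq_i/(1-q_i)$ in each case:

- For a deterministic duration, it equals $L_i/(\gamma^{-2L_i}-1)\le H$.
- For a geometric duration, it equals $\gamma^2/(1-\gamma^2)\le H$.
- For a duration at most $H$, it is at most $2H$ by (8).

Together with part 1 and $\Psi_L\ge\sum_iL_i$, this proves part 2.

Part 3 follows by substitution. In part 4, (8) gives $w_i=\Theta(H(1-q_i))$, and $\sum_i(1-q_i)+K\max_iq_i$ lies in $[K,2K]$. □

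### 10.3. Proof of Proposition 2

If the remaining duration is always 1, then $B_L=\tilde O(K)$. If it is always $K$, then $\beta_i=\gamma^K\le\alpha/4$ for large $K$. That pair drops out of both maxima in Theorem 1, so again $B_L=\tilde O(K)$. Corollary 1 gives both upper bounds.

In the mixed case, $L_i\ge K/2$, $q_i\ge1/8$ and $L^\sharp\le K$. Theorem 3 gives $W_L\ge cK^2/\alpha^2$ with probability at least $1/7$. Lemma 3 transfers this bound to $Z$. □

### 10.4. Derivation of Equation (1)

The tail assumption provides $u=\tilde O(L+\sigma)$ such that $\mathbf E[\tau_i\mathbb I(\tau_i>u)]\le1/2$ for all $i$. Since $L_i\ge1$, inequality (8) gives

$$L_i\le2\,\mathbf E[\tau_i\mathbb I(\tau_i\le u)]\le4(H+u)(1-q_i).$$

So $B_L$ is of the order displayed in (1). Enlarging $u$ by a logarithmic factor meets the tail condition of Corollary 1, whose second bound then yields (1). □
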